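# Robust Generalized Method of Moments with Many Weak Moments: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohatgi and Syrgkanis gave an efficient Generalized Method of Moments (GMM) estimator that tolerates adversarial outliers, provided there are enough samples to estimate the whole vector of moments. Econometric models often have too many moments, each too weak, for this to be possible. We determine the cost of outliers for any number of moments, assuming only bounded variances. With $p$ moments, concentration parameter $\mu^2$ and $k$ corrupted samples, the minimax error is of order $\sqrt{k(\mu^2+p)}/\mu^2$, once $k$ exceeds the number of parameters by a logarithmic factor. We give a polynomial-time estimator whose error is the geometric mean of this rate and the plug-in rate $\sqrt{k+p}/\mu$. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves on it by more than a constant factor in a high-dimensional range of parameters. In that range, when $p\ge\mu^2$, the number of tolerable outliers is of order $\mu^4/p$ statistically and $\mu^6/p^2$ computationally. Both estimators handle nonlinear moments and allow more moments than samples.

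## 1 Introduction

Empirical work with instrumental variables (IV) often uses many instruments that each carry little information. Quarter-of-birth designs use hundreds of them, and in judge designs their number grows with the sample [18]. Published IV estimates can also hinge on a few observations [25]. This paper asks how many bad observations such a study can withstand, and whether an efficient algorithm can withstand that many.

In GMM [12], we observe $n$ independent copies of a random function $g:\mathbb R^d\to\mathbb R^p$ and seek the parameter $w^*$ with
$$\mathbb E\,g(w^*)=0.$$
Linear IV regression is the case $g(w)=Z(Y-X^Tw)$. Suppose that the expected Jacobian has least singular value at least $\lambda$. Suppose also that the Jacobian and $g(w^*)$ have directional second moments at most $L^2$ and $\sigma^2L$. The strength of identification is measured by the *concentration parameter*
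$$\mu^2=n\lambda^2/L^2.$$
An adversary inspects the data and replaces $k=\epsilon n$ samples. We measure error in units of $\sigma/\sqrt L$, which in IV regression is the scale of the confounding bias of least squares.

**Robust GMM.** Rohatgi and Syrgkanis [21] obtain error $O((L/\lambda)^2\sqrt\epsilon)$ in polynomial time when $\epsilon\lesssim(\lambda/L)^4$. They verify their conditions for IV regression with about $(d+p)^5/\epsilon^2$ samples. One condition is that the clean sample moments at $w^*$ have norm at most $\sigma\sqrt{L\epsilon}$. For isotropic Gaussian noise, this requires $p\lesssim k$.

Without outliers, far more moments are allowed. For fixed $d$, consistent estimation is possible as long as $p\ll\mu^4$ [7, 18], although the sample moments are then mostly noise. The estimators that achieve this rely on independence between the noise in different samples. An adversary can destroy that independence.

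**Our contribution.** Define
$$r_{\rm stat}=\frac{\sqrt{k(\mu^2+p)}}{\mu^2},\qquad r_{\rm plug}=\frac{\sqrt{k+p}}{\mu},\qquad r_{\rm comp}=\sqrt{r_{\rm stat}\,r_{\rm plug}}.$$
The rate $r_{\rm plug}$ is the Euclidean error of estimating the moment vector, divided by $\lambda$. For $k\gtrsim d\log(\cdot)$, we prove the following, up to absolute constants.

| | Error | Outliers tolerated | Upper bound | Lower bound |
|---|---|---|---|---|
| Any estimator | $r_{\rm stat}$ | $\mu^4/(\mu^2+p)$ | Theorem 6.2 | Theorem 7.1 |
| Polynomial time | $r_{\rm comp}$ | $\mu^6/(\mu^2+p)^2$ | Theorem 5.2 | Theorem 7.3 |

Here "tolerated" means that the error stays below a small constant. The first row is attained in polynomial time for each fixed $d$ and polynomially bounded search radius. Its lower bound holds already for IV regression in a judge design. The lower bound in the second row assumes the hypergraphic planted clique conjecture, and holds when $(\mu^2+p)/\epsilon\le d^{3/2-\Omega(1)}$.

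The three rates coincide when $p\lesssim k\lesssim\mu^2$, so the gap is invisible in the regime of [21]. Two examples with $\lambda=L/8$ and $n=d^{1.2}$ show its size.

- If $p=n$ and $\epsilon$ is a small constant, the minimax error is $\Theta(\epsilon^{1/2})$ and the best polynomial-time error is $\Theta(\epsilon^{1/4})$.
- If $k=d^{1.1}$ and $p=d^{1.28}$, consistent estimation is possible, but not in polynomial time.

**Techniques and relation to [21].** As in [21], we filter the moments to obtain a vector $u$, and we filter the products $\nabla g_i(w)^Tu$. We run the two filters on different halves of the data, as in split-sample IV [2]. The sampling noise in $u$ may be large, but it does little harm because it is independent of the other half. The adversary's contribution to $u$ can be aligned with the noise in the other half, and is then amplified by a factor $1+r_{\rm plug}$.

We therefore use a filter whose output moves little under *any* change of $k$ samples. We tighten it until it may discard $m\gg k$ clean samples. This introduces bias $\sqrt{m/n}$ and limits the adversary's contribution to $\sqrt{\epsilon(1+p/m)}$. Balancing the two gives $r_{\rm comp}$. Our reduction shows that this balance is forced, using an instance in which about $m$ samples carry the information about $w^*$.

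The minimax estimator never estimates the moment vector. It compares values of the GMM objective by filtering a matrix of inner products between the two halves.

Several tools come from earlier work. Stabilizing a robust estimator by strong convexity is due to Kothari, Manurangsi and Velingker [14]. Our duality and Gaussian rounding argument follows [9, 10]. Descent with robust gradients appears in [20], distance-based tournaments in [15], and spectral removal of corrupted rows and columns in [1, 6]. The reduction adapts the Gaussianization of Ma and Wu [17] and the design-matrix rotations of Brennan and Bresler [5].

**Further related work.** The asymptotic theory of many weak moments [7, 18, 19] concerns uncorrupted data. Robust methods for many or weak instruments address asymptotic variance [22] or bounded influence [13]. Zhang and Singer [27] give a local guarantee for robust GMM under adversarial contamination, assuming stability of gradients formed with the population Jacobian.

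Robust mean testing with fewer samples than dimensions has been studied for spherical Gaussians [6], and for independent heavy-tailed coordinates under Huber contamination [23]. Our Lemma 6.1 needs only a covariance bound. The closest computational phenomenon we know is in [8], which gives low-degree evidence of a gap for recovering the uncorrupted *empirical* mean of a Gaussian sample. Our gap concerns a population parameter and is proved by reduction.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf 1$ for the all-ones vector. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. Algorithms may evaluate the sample functions and their Jacobians. As is customary, we describe them with real arithmetic and exact Gaussian sampling.

We use three standard facts. The first combines Bousquet's inequality with symmetrization and contraction.

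**Fact 2.1** ([4, Chapters 11–12]). Let $y_1,\dots,y_N$ be i.i.d. vectors. Let $f:\mathbb R\to[-b,b]$ be $2$-Lipschitz, with $f(0)=0$ and $\mathbb Ef(\langle y_1,v\rangle)^2\le s^2$ for all unit $v$. With probability at least $1-e^{-\ell}$,
$$\sup_{\|v\|=1}\Big|\sum_i f(\langle y_i,v\rangle)-N\,\mathbb Ef(\langle y_1,v\rangle)\Big|\le C\Big(\sqrt{N\,\mathbb E\|y_1\|^2}+s\sqrt{N\ell}+b\ell\Big).$$

**Fact 2.2** ([3, Corollary 3.12 and Remark 3.13]). Suppose an $N\times d$ matrix, with $N\ge d$, has independent centered entries in $[-1,1]$ of variance at most $\pi$. With probability at least $1-1/N$, its norm is at most $C(\sqrt{\pi N}+\sqrt{\log N})$.

**Fact 2.3** ([24, Corollary 5.35]). With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $p\times d$ matrix, $p\ge d$, are within $\sqrt d+t$ of $\sqrt p$.

**Outline.** Section 3 states the model and Section 4 describes the filter. Sections 5 and 6 give the two estimators. Section 7 gives the lower bounds, and Section 8 treats IV regression. Proofs are in the appendices.

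## 3 Robust GMM Model

The clean samples $g_1,\dots,g_n$ are i.i.d. copies of a continuously differentiable random function $g$. An adversary, who knows the distribution and the samples and may randomize, replaces at most $k=\epsilon n$ of them. We denote the result by $g'_1,\dots,g'_n$. We take $k\ge1$ to be an integer and $n$ to be even, and we let $I_1,I_2$ be the two halves of $[n]$. Write $h(w)=\mathbb Eg(w)$ and $J(w)=\mathbb E\nabla g(w)$.

**Assumption 3.1.** There is a $w^*$ with $\|w^*\|\le R_0$ such that, for all $w\in B_{2R_0}(0)$ and all unit vectors $u,v$:

- **Well-specification.** $h(w^*)=0$.
- **Identifiability.** $\|J(w^*)v\|\ge\lambda$.
- **Bounded-variance gradient.** $\mathbb E(u^T\nabla g(w)v)^2\le L^2$.
- **Bounded-variance noise.** $\mathbb E(u^Tg(w^*))^2\le\sigma^2L$.
- **Stability of gradient.** $\|J(w)-J(w^*)\|\le\lambda/2$.

These are population versions of the conditions used in [21], with the gradient bound stated on the whole ball. The last is vacuous for affine moments. They imply $d\le p$ and $\lambda\le L$. The parameters $k,\lambda,L,\sigma,R_0$ are known.

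Replacing $g(w)$ by $g(\sigma w/\sqrt L)/(\sigma\sqrt L)$ preserves $\mu$ and reduces to $L=\sigma=1$. **All algorithms, lemmas and proofs use this normalization**, in which $\mu=\lambda\sqrt n$. The following consequences are proved in Appendix A.

**Lemma 3.2.** Let $w,w'\in B_{2R_0}(0)$, $\Delta=w-w^*$ and $D=\|J(w^*)\Delta\|$. For all unit $u$:

- $\mathbb E(u^T(g(w)-g(w')))^2\le\|w-w'\|^2$ and $\mathbb E(u^Tg(w))^2\le(1+\|\Delta\|)^2$.
- $\lambda\|\Delta\|\le D\le\|\Delta\|$, and both $\|h(w)\|$ and $\|J(w)\Delta\|$ lie in $[D/2,3D/2]$.
- $\langle J(w)\Delta,h(w)\rangle\ge D^2/4$.

For failure probability $\delta$, our upper bounds assume that
$$k\ge C\big(d\Lambda+\log(1/\delta)\big),\qquad\text{where }\Lambda=\log\big(np(2+R_0\sqrt L/\sigma)\big).\tag{1}$$
If there are fewer outliers, one raises $k$ to this value. Both estimators work on the grid $\mathcal G=\gamma\mathbb Z^d\cap B_{2R_0}(0)$ with $\gamma=(4np)^{-2}$. It has at most $e^{Cd\Lambda}$ points.

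## 4 The Stable-Filter Algorithm

The filter chooses the weights closest to uniform under which the data have small spectral norm.

> **Algorithm 1.** Stable-Filter$(y_1,\dots,y_N;\tau)$
>
> 1. Let $W=\{\omega\in[0,1]^N:\ \|[\omega_1y_1,\dots,\omega_Ny_N]\|\le4\tau\}$.
> 2. Let $\omega$ be the Euclidean projection of $\mathbf 1$ onto $W$.
> 3. Return $F_\tau(y)=\frac1N\sum_i\omega_i^2y_i$.

The set $W$ is convex, and step 2 is a semidefinite program. Squaring the weights in step 3 gives a stability bound with no assumption on the data (proof in Appendix B.1).

**Lemma 4.1.** If $y$ and $y'$ differ in at most $k$ positions, then $\|F_\tau(y)-F_\tau(y')\|\le16\tau\sqrt k/N$.

For accuracy, we need a condition on one-dimensional projections.

**Definition 4.2.** Vectors $y_1,\dots,y_N$ are *$(\tau,\ell)$-regular around $\nu$* if the following holds for every unit $v$. Some $z\in\mathbb R^N$ agrees with $(\langle y_i,v\rangle)_i$ outside at most $\ell$ positions and satisfies
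$$\|z\|\le\tau,\qquad\Big|\sum_iz_i-N\langle\nu,v\rangle\Big|\le\tau\sqrt\ell.$$

Three properties are immediate. Regularity persists when $\tau$ or $\ell$ increases. Replacing $k$ vectors increases $\ell$ by at most $k$. The sum of two regular sequences is regular, with the parameters and centers added.

The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 4.3.** Let $y$ be $(\tau,\ell)$-regular around $\nu$.

(a) The weights in Algorithm 1 satisfy $\|\mathbf 1-\omega\|^2\le16\ell$.

(b) Suppose that, for a unit vector $v$, the scalars $\langle y_i,v\rangle$ are $(\tau_0,\ell_0)$-regular around $\langle\nu,v\rangle$, with $\ell_0\le\ell$. Then
$$|\langle F_\tau(y)-\nu,v\rangle|\le(4\tau\sqrt{\ell_0}+10\tau_0\sqrt\ell)/N.$$
In particular, $\|F_\tau(y)-\nu\|\le14\tau\sqrt\ell/N$.

**Lemma 4.4.** Let $\ell\ge1$.

(a) Let $y_1,\dots,y_N\in\mathbb R^q$ be i.i.d. with $\mathbb Ey_1y_1^T\preceq s^2I$. With probability at least $1-2e^{-\ell}$, they are $(Cs\sqrt{N(1+q/\ell)},C\ell)$-regular around $\mathbb Ey_1$.

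(b) On that event, one can delete at most $C\ell$ of the vectors so that the matrix of the others has norm at most $Cs\sqrt{N(1+q/\ell)}$.

(c) Let $A_1,\dots,A_N\in\mathbb R^{p\times d}$ be i.i.d., with $d\le p$ and $\mathbb E(u^TA_1v)^2\le1$ for all unit $u,v$. Suppose $\ell\ge Cd\log(2Np)$. With probability at least $1-e^{-\ell/2}$, simultaneously for all unit $u$, the vectors $A_i^Tu$ are $(C\sqrt{N(1+p/\ell)},C\ell)$-regular around $\mathbb EA_1^Tu$.

## 5 The Split-GMM Algorithm

Set
$$m=\mu^2r_{\rm comp}^2,\qquad\eta=\sqrt{\epsilon(1+p/m)},\qquad\beta=\lambda^2/(np).$$
The subroutine below computes a descent direction at $w$, given a bound $s\ge1+\|w-w^*\|$.

> **Algorithm 2.** Direction$(w,s)$
>
> 1. $u\leftarrow F_{\tau_1}\big((g'_i(w))_{i\in I_2}\big)$, where $\tau_1=C_1s\sqrt{n(1+p/m)}$.
> 2. Return $\psi=F_{\tau_2}\big((\nabla g'_i(w)^Tu)_{i\in I_1}\big)$, where $\tau_2=C_2\sqrt n\,\big(\|u\|+s\eta\sqrt{1+p/k}\big)$.

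> **Algorithm 3.** Split-GMM
>
> 1. $w\leftarrow0$ and $R\leftarrow R_0$.
> 2. While $R>C_3r_{\rm comp}$:
>    - $\psi\leftarrow$ Direction$(w,1+R)$;
>    - $w\leftarrow$ the point of $\gamma\mathbb Z^d$ nearest to $w-\psi/(np)$;
>    - $R\leftarrow(1-\beta/32)R$.
> 3. Return $w$.

The error of $u$ as an estimate of $h(w)$ can be much larger than $\|h(w)\|$. Nevertheless, $-\psi$ points toward $w^*$ (proof in Appendix C.1).

**Lemma 5.1.** Suppose Assumption 3.1 and (1) hold, and $r_{\rm comp}\le1$. Fix $w\in B_{2R_0}(0)$ and $s\ge1+\|w-w^*\|$. With probability at least $1-7e^{-k/2}$ over the clean samples, for every corruption,
$$\langle\psi,w-w^*\rangle\ge\frac{\lambda^2}{8}\|w-w^*\|^2-C\lambda^2s^2r_{\rm comp}^2,\qquad\|\psi\|\le Cs\sqrt p.$$

Iterating gives the algorithmic result (proof in Appendix C.2).

**Theorem 5.2.** Suppose Assumption 3.1 and (1) hold, and $r_{\rm comp}\le c$. With probability at least $1-\delta$, for every corruption of $k$ samples, the output of Split-GMM satisfies
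$$\|\hat w-w^*\|\le C\frac{\sigma}{\sqrt L}\,r_{\rm comp}.$$
The algorithm is deterministic and runs in time $\mathrm{poly}(n,p,\Lambda)$.

## 6 The GMM-Tournament Algorithm

A difference of two values of the population objective is an inner product of two means:
$$\|h(w)\|^2-\|h(w')\|^2=\big\langle\mathbb E[g(w)-g(w')],\ \mathbb E[g(w)+g(w')]\big\rangle.$$
An inner product can be estimated even when neither mean can (proof in Appendix D.1).

**Lemma 6.1.** Consider two independent i.i.d. samples of size $N$ in $\mathbb R^p$, with means $\nu_1,\nu_2$ and covariances at most $s_1^2I,s_2^2I$. Let $1\le k\le cN$. There is a polynomial-time algorithm, given only $k$ and the corrupted data, with the following guarantee. With probability at least $1-6e^{-k}$, for every corruption of $k$ points, it estimates $\langle\nu_1,\nu_2\rangle$ within
$$C\sqrt{k/N}\,\big(s_2\|\nu_1\|+s_1\|\nu_2\|\big)+Cs_1s_2\sqrt{k(k+p)}/N.$$

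> **Algorithm 4.** GMM-Tournament
>
> 1. For each pair $\{w,w'\}\subseteq\mathcal G$, apply Lemma 6.1 to $(g'_i(w)-g'_i(w'))_{i\in I_1}$ and $(g'_i(w)+g'_i(w'))_{i\in I_2}$. If the estimate is positive, $w'$ beats $w$. Otherwise $w$ beats $w'$.
> 2. Return a point minimizing the largest distance to a point that beats it, taken to be zero if there is none.

**Theorem 6.2.** Suppose Assumption 3.1 and (1) hold, and $r_{\rm stat}\le c$. With probability at least $1-\delta$, for every corruption of $k$ samples, the output of GMM-Tournament satisfies
$$\|\hat w-w^*\|\le C\frac{\sigma}{\sqrt L}\,r_{\rm stat}.$$
The running time is $e^{O(d\Lambda)}$.

The proof is in Appendix D.2. It uses identifiability and stability of the gradient only through the inequality $\|h(w)\|\ge\lambda\|w-w^*\|/2$. So the theorem also covers nonlinear models that satisfy just this global identification condition.

## 7 Lower Bounds

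Say that an estimator *achieves error $r$* if, for every distribution satisfying Assumption 3.1 and every adversary, $\|\hat w-w^*\|\le r\sigma/\sqrt L$ with probability at least $2/3$. Throughout this section, $\lambda\le L/8$ and $R_0\ge\sigma/\sqrt L$.

**Theorem 7.1.** If $p\ge Cd$, no estimator achieves error
$$c\min\Big\{1,\ \frac{\sqrt{(k+d)(\mu^2+p)}}{\mu^2}\Big\}.$$
The lower bound $c\min\{1,r_{\rm stat}\}$ holds already for linear IV regression with $\mathbb E[Y-X^Tw^*\mid Z]=0$, against an adversary who only flips signs of responses.

The proof is in Appendix E. Thus Theorem 6.2 is optimal up to a constant. Raising $k$ to satisfy (1), for constant $\delta$, loses at most a factor $O(\sqrt\Lambda)$.

For the computational bound, consider a random $3$-uniform hypergraph on $N$ vertices that contains each triple independently with probability $1/2$. In the planted version, all triples inside a uniformly random vertex set of a given size are added.

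**Conjecture 7.2** (Hypergraphic planted clique [26, 16]). Fix $a>0$ and let the planted set have size at most $N^{1/2-a}$. For every randomized polynomial-time test between the two models, the sum of the two error probabilities has limit inferior at least $1/2$.

This average-case conjecture is distinct from the worst-case hypothesis about constant-size hypercliques refuted in [11].

**Theorem 7.3.** Assume Conjecture 7.2 and fix $a>0$. Consider any polynomial-time computable sequence of parameters, indexed by $d$, with
$$d\log d\le k\le\min\{p,\mu^2\},\qquad(\mu^2+p)/\epsilon\le d^{3/2-a}.$$
No polynomial-time estimator achieves error $c\min\{1,r_{\rm comp}\}$ for infinitely many $d$, even for affine moments. The constant $c$ is absolute.

The proof is in Appendix F. If $k>\min\{p,\mu^2\}$, then $\min\{1,r_{\rm comp}\}\le2\min\{1,r_{\rm stat}\}$, so that case is covered by Theorem 7.1. Some requirement that $d$ be large is necessary, by Theorem 6.2.

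The hard instances have full-rank sample Jacobians. We do not know whether the gap persists for single-equation IV regression, where the sample Jacobians have rank one.

## 8 Applications

**Robust IV linear regression.** Let $Y=X^Tw^*+\xi$ with $\|w^*\|\le R_0$, $\mathbb E[\xi\mid Z]=0$ and $\mathbb E[\xi^2\mid Z]\le\sigma^2$. Suppose that $\mathbb EZZ^T\preceq LI$ and $\sigma_{\min}(\mathbb EZX^T)\ge\lambda$. For $g(w)=Z(Y-X^Tw)$, every part of Assumption 3.1 except the gradient bound is immediate. That bound holds in each of two settings.

1. If $\mathbb E[XX^T\mid Z]\preceq LI$, it follows by conditioning on $Z$. This allows heteroskedasticity and indicator instruments.
2. Suppose, as in [21], that $\mathbb EXX^T\preceq LI$ and that every linear form $f$ of $(Z,X)$ satisfies $\mathbb Ef^4\le H(\mathbb Ef^2)^2$. By Cauchy–Schwarz, the bound holds with $\sqrt HL$ in place of $L$.

For $d=1$, the judge design in Appendix E belongs to the first setting. So with one regressor, the number of tolerable outliers is of order $\min\{\mu^2,\mu^4/p\}$ whenever this exceeds $C\Lambda$. We do not claim a matching lower bound within the second setting.

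**Robust IV logistic regression.** In the second setting, let $Y=G(X^Tw^*)+\xi$, where $G$ is the logistic function, and let $g(w)=Z(Y-G(X^Tw))$. The variance bounds are unchanged because $|G'|\le1$. Since $G'$ is $1$-Lipschitz, Cauchy–Schwarz gives
$$\|J(w)-J(w')\|\le\sqrt{HL^3}\,\|w-w'\|.$$
Also $J(0)=-\mathbb EZX^T/4$. Hence Assumption 3.1 holds with $\lambda/8$ in place of $\lambda$ when $R_0\le\lambda/(48\sqrt{HL^3})$. Substituting into Theorems 5.2 and 6.2 gives the following.

**Corollary 8.1.** In either regression model, suppose $H$ and $L/\lambda$ are constants, $p\le n$, (1) holds, and $\epsilon$ is below a small constant. In units of $\sigma/\sqrt L$, with probability at least $1-\delta$ each, Split-GMM has error $O(\sqrt\epsilon+(\epsilon p/n)^{1/4})$ and GMM-Tournament has error $O(\sqrt\epsilon)$.

In particular, $O((p+d\Lambda)/\epsilon)$ samples suffice for the $O(\sqrt\epsilon)$ guarantee of [21] in polynomial time, with no eighth-moment condition.

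## A Omitted proofs from Section 3

**Proof of Lemma 3.2.** Write $g(w)-g(w')$ as the integral of $\nabla g\cdot(w-w')$ along the segment and apply Jensen's inequality. This gives the first bound. Taking $w'=w^*$ and using the triangle inequality in $L^2$ gives the second.

Let $a=J(w^*)\Delta$. The bounds on $D=\|a\|$ follow from identifiability and $\|J(w^*)\|\le1$. Write $J(w)\Delta=a+x$ and
$$h(w)=\int_0^1J(w^*+t\Delta)\Delta\,dt=a+y.$$
Stability of the gradient gives $\|x\|,\|y\|\le\lambda\|\Delta\|/2\le D/2$, which proves the norm bounds. Finally,
$$2\langle a+x,a+y\rangle=\|a+x+y\|^2+\|a\|^2-\|x\|^2-\|y\|^2\ge D^2/2.\qquad\square$$

## B Omitted proofs from Section 4

### B.1 Proof of Lemma 4.1

Let $\omega,\omega'$ be the weights for $y,y'$, and let $B$ be the set of positions where the inputs differ. Obtain $\bar\omega,\bar\omega'$ by setting the weights on $B$ to zero. Both are feasible for both inputs. The Pythagorean inequality for projection onto a convex set gives
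$$\|\mathbf 1-\omega\|^2+\|\omega-\bar\omega'\|^2\le\|\mathbf 1-\bar\omega'\|^2\le\|\mathbf 1-\omega'\|^2+k.$$
Add the same inequality with the roles exchanged. Both $\|\omega-\bar\omega'\|$ and $\|\omega'-\bar\omega\|$ are at least $\|\bar\omega-\bar\omega'\|$, so $\|\bar\omega-\bar\omega'\|^2\le k$.

For a unit vector $v$, Cauchy–Schwarz and feasibility give
$$\Big|\sum_{i\notin B}(\omega_i-\omega_i')(\omega_i+\omega_i')\langle y_i,v\rangle\Big|\le8\tau\sqrt k.$$
For each of the two inputs, the positions in $B$ contribute at most $4\tau\sqrt k$. $\square$

It suffices to solve the program approximately. A feasible point whose squared distance to $\mathbf 1$ is within $1$ of optimal is within distance $1$ of $\omega$. By the same calculation, it changes the output by at most $8\tau/N$, which all our later bounds absorb.

### B.2 Proof of Lemma 4.3

(a) Let $t=\tau^2/\ell$. Regularity gives $\sum_i\min\{\langle y_i,v\rangle^2,t\}\le2\tau^2$ for unit $v$. For arbitrary $v$, the sum is therefore at most $2\tau^2(1+\|v\|^2)$.

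Let $M\succeq0$ have trace one, and draw $v\sim N(0,M)$. For each $i$, we have $\langle y_i,v\rangle^2\ge y_i^TMy_i$ with probability at least $0.3$. Taking expectations,
$$\sum_i\min\{y_i^TMy_i,t\}\le4\tau^2/0.3\le16\tau^2.$$
The left side is the minimum over $x\in[0,1]^N$ of $\sum_ix_iy_i^TMy_i+t\sum_i(1-x_i)$. By the minimax theorem, some $x\in[0,1]^N$ satisfies
$$\Big\|\sum_ix_iy_iy_i^T\Big\|+t\sum_i(1-x_i)\le16\tau^2.$$
Since $x_i^2\le x_i$, this $x$ lies in $W$. Hence $\|\mathbf 1-\omega\|^2\le\|\mathbf 1-x\|^2\le16\ell$.

(b) Let $z$ witness the scalar regularity, with exceptional set $B$. Then $N\langle F_\tau(y)-\nu,v\rangle$ equals
$$\sum_{i\in B}\omega_i^2\langle y_i,v\rangle-\sum_{i\in B}\omega_i^2z_i-\sum_i(1-\omega_i^2)z_i+\Big(\sum_iz_i-N\langle\nu,v\rangle\Big).$$
The four terms are bounded in absolute value by $4\tau\sqrt{\ell_0}$, $\tau_0\sqrt{\ell_0}$, $8\tau_0\sqrt\ell$ and $\tau_0\sqrt{\ell_0}$. The third bound uses (a) and $1-\omega_i^2\le2(1-\omega_i)$. $\square$

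### B.3 Proof of Lemma 4.4

(a) Let $\tau=s\sqrt{N(1+q/\ell)}$ and $b=\tau/\sqrt\ell$. Let $\phi$ clip its argument to $[-b,b]$. Apply Fact 2.1 to $\phi$ and to $\phi^2/b$. In both cases the deviation bound is $C\tau\sqrt\ell$.

For a unit vector $v$, put $z_i=\phi(\langle y_i,v\rangle)$. The second application gives
$$\|z\|^2\le Ns^2+Cb\tau\sqrt\ell\le C\tau^2.$$
So at most $C\tau^2/b^2=C\ell$ entries are clipped. Clipping changes the expected sum by at most $Ns^2/b\le\tau\sqrt\ell$. The first application therefore gives $|\sum_iz_i-N\langle\mathbb Ey_1,v\rangle|\le C\tau\sqrt\ell$.

(b) Apply Lemma 4.3(a) and delete the vectors with $\omega_i<1/2$.

(c) Take a $1/(Np)$-net of the unit sphere of $\mathbb R^d$ with at most $(3Np)^d$ points. Apply (a) to the vectors $A_iv_0$ for each net point $v_0$. Apply (b) to the scalars $\|A_i\|_F$, whose second moment is at most $p^2$. All these conclusions hold together with probability at least $1-e^{-\ell/2}$.

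Given unit $u,v$, let $v_0$ be the net point nearest to $v$. Set the scalars $u^TA_i(v-v_0)$ to zero on the $C\ell$ deleted positions. The resulting sequence has norm at most $C/\sqrt N$, so its sum is at most $C$ in absolute value. Also $N|u^T\mathbb EA_1(v-v_0)|\le1$. These scalars are thus $(C,C\ell)$-regular around their mean. Adding the regular sequence $u^TA_iv_0$ proves the claim. $\square$

## C Omitted proofs from Section 5

Write $r=r_{\rm comp}\le1$. Since $r\ge\sqrt k/\mu$, we have $k\le\mu^2$. This implies $r_{\rm stat}\le r\le r_{\rm plug}$ and $k\le m\le k+p$. From the definitions,
$$\sqrt\epsilon\le\sqrt{m/n}=\lambda r,\qquad\sqrt\epsilon\le\eta\le\sqrt{(k+p)/n}=\lambda r_{\rm plug}.\tag{2}$$
Moreover, $\sqrt\epsilon(1+r_{\rm plug})\le2\lambda r_{\rm stat}$ and $\eta\le\sqrt{2\epsilon}\,r_{\rm plug}/r$. Since $r_{\rm stat}r_{\rm plug}=r^2$, it follows that
$$\eta(1+r_{\rm plug})\le3\lambda r.\tag{3}$$

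### C.1 Proof of Lemma 5.1

Let $\Delta$ and $D$ be as in Lemma 3.2, and write $h=h(w)$ and $J=J(w)$. Let
$$\tilde u=F_{\tau_1}\big((g_i(w))_{i\in I_2}\big)$$
be the output of the first filter on the *clean* samples.

**First filter.** Lemma 4.1 gives
$$\|u-\tilde u\|\le Cs\eta.\tag{4}$$
By Lemma 4.4(a) with $\ell=m$, the clean vectors are $(\tau_1,Cm)$-regular around $h$, if $C_1$ is large enough. By the same lemma with $q=1$ and $\ell=k$, their projections onto the fixed direction of $J\Delta$ are $(Cs\sqrt n,Ck)$-regular. Lemma 4.3(b) and (2) now give
$$\|\tilde u-h\|\le Cs\lambda r_{\rm plug},\qquad|\langle\tilde u-h,J\Delta\rangle|\le Cs(\eta+\lambda r)D.$$
Combining these with (2), (3) and (4),
$$\|u\|\le\tfrac32D+Cs\lambda r_{\rm plug},\qquad|\langle u-h,J\Delta\rangle|\le Cs\lambda rD.\tag{5}$$

**Second filter.** For $i\in I_1$, decompose
$$\nabla g_i(w)^Tu=\nabla g_i(w)^T\tilde u+\nabla g_i(w)^T(u-\tilde u).$$
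The vector $\tilde u$ is independent of the clean samples in $I_1$. Condition on it and apply Lemma 4.4(a) with $q=d$ and $\ell=k\ge d$. The first sequence is $(C\sqrt n\|\tilde u\|,Ck)$-regular around $J^T\tilde u$.

The vector $u-\tilde u$ may depend on all the data. By the uniform statement in Lemma 4.4(c) and by (4), the second sequence is $(Cs\eta\sqrt{n(1+p/k)},Ck)$-regular around $J^T(u-\tilde u)$.

Add the two sequences, use $\|\tilde u\|\le\|u\|+Cs\eta$, and account for the $k$ corruptions. For $C_2$ large enough, the input to the second filter is $(\tau_2,Ck)$-regular around $J^Tu$. Lemma 4.3, followed by (2), (3) and (5), gives
$$\|\psi-J^Tu\|\le C\big(\sqrt\epsilon\|u\|+s\eta\lambda r_{\rm plug}\big)\le C\lambda r(D+s\lambda).\tag{6}$$
The four events used above fail with total probability at most $7e^{-k/2}$.

**Conclusion.** Use Lemma 3.2, (5) and (6), together with $\|\Delta\|\le s$ and $\lambda\|\Delta\|\le D$:
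$$\begin{aligned}\langle\psi,\Delta\rangle&=\langle h,J\Delta\rangle+\langle u-h,J\Delta\rangle+\langle\psi-J^Tu,\Delta\rangle\\&\ge D^2/4-Cs\lambda rD\\&\ge D^2/8-Cs^2\lambda^2r^2.\end{aligned}$$
This gives the first claim. The second follows from (5) and (6), since $\|J\|\le1$, $D\le s$ and $\lambda r_{\rm plug}\le\sqrt{2p}$. $\square$

### C.2 Proof of Theorem 5.2

By (2), both $\lambda$ and $r$ are at least $\lambda r\ge n^{-1/2}$. So the radii form a deterministic sequence of length at most $Cn^2p\Lambda$. By (1) and a union bound, with probability at least $1-\delta$, Lemma 5.1 holds with $s=1+R$ for every such radius $R$ and every $w\in\mathcal G$ within distance $R$ of $w^*$.

We show by induction that $\|w-w^*\|\le R$, which also ensures $w\in\mathcal G$. This holds initially. In one iteration, Lemma 5.1 and the inequality $1/(n^2p)\le\beta r^2$ give
$$\Big\|w-\frac{\psi}{np}-w^*\Big\|^2\le(1-\beta/4)R^2+C\beta r^2(1+R)^2.$$
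Since $R>C_3r$ and $r\le c$, the right side is at most $(1-\beta/8)R^2$ for suitable constants. The distance before rounding is thus at most $(1-\beta/16)R$. Rounding adds at most
$$\gamma\sqrt d/2\le1/(32n^2p)\le\beta R/32.$$
This completes the induction. At termination $R\le C_3r$. Each iteration solves two semidefinite programs of polynomial size. $\square$

## D Omitted proofs from Section 6

### D.1 Proof of Lemma 6.1

Split each sample into $K=\lceil C_4k\rceil$ blocks of size $\lfloor N/K\rfloor$, discarding any remainder. The clean block means $x_a$ and $y_b$ have covariances at most $\bar s_1^2I$ and $\bar s_2^2I$, where $\bar s_j^2=2s_j^2K/N$. Let $T$ be the $K\times K$ matrix of inner products between the observed block means of the two samples. Let $\theta=\langle\nu_1,\nu_2\rangle$.

**A good submatrix.** For uncorrupted blocks,
$$T_{ab}-\theta=\langle x_a,y_b-\nu_2\rangle+\langle x_a-\nu_1,\nu_2\rangle.$$
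Apply Lemma 4.4(b), with $\ell=k$, to the vectors $x_a-\nu_1$ and to the scalars $\langle x_a-\nu_1,\nu_2\rangle$. After $Ck$ deletions, the scalars have Euclidean norm at most $C\sqrt K\bar s_1\|\nu_2\|$. The matrix $X$ whose columns are the surviving $x_a$ satisfies
$$\|X\|\le C\bar s_1\sqrt{K+p}+\sqrt K\|\nu_1\|.$$

Now condition on the first clean sample. Apply Lemma 4.4(b) to the vectors $X^T(y_b-\nu_2)$, which have dimension at most $K$. After $Ck$ deletions, their matrix has norm at most $C\sqrt K\bar s_2\|X\|$.

Call a row or column *bad* if it was deleted or its block was corrupted. The bound on the number of deletions does not depend on $C_4$. So we can choose $C_4$ such that at most $K/256$ rows and columns in total are bad. With probability at least $1-6e^{-k}$, the good submatrix of $T-\theta\mathbf 1\mathbf 1^T$ has norm at most
$$\tau:=CK\Big(\bar s_1\bar s_2\sqrt{1+p/K}+\bar s_2\|\nu_1\|+\bar s_1\|\nu_2\|\Big).$$
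It remains to estimate $\theta$ within $5\tau/K$.

**The algorithm.** Start with row and column weights $\omega=\omega'=\mathbf 1$. At each iterate, compute
$$\vartheta=\frac{\omega^TT\omega'}{\|\omega\|_1\|\omega'\|_1},\qquad M_{ab}=\sqrt{\omega_a\omega_b'}\,(T_{ab}-\vartheta).$$
Stop if $M=0$. Otherwise, let $u,v$ be top unit singular vectors of $M$. Subtract $tu_a^2$ from each $\omega_a$ and $tv_b^2$ from each $\omega_b'$, using the largest $t$ that keeps the weights nonnegative. Each step sets a new weight to zero.

Call an iterate *admissible* if the total weight removed is at most $K/20$, and stop when this fails. Return the $\vartheta$ of the admissible iterate with the smallest $\|M\|$.

**Analysis.** Use subscripts $G,B$ for restriction to good and bad indices. At an admissible iterate, the good weights sum to at least $0.9K$ on each side. Since $\omega^T(T-\vartheta\mathbf 1\mathbf 1^T)\omega'=0$, the contribution of the good block is minus that of the bad rows and columns. Hence
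$$|\omega_G^T(T-\vartheta\mathbf 1\mathbf 1^T)\omega_G'|\le2\sqrt{K/256}\sqrt K\,\|M\|=K\|M\|/8.$$
With $\theta$ in place of $\vartheta$, the left side is at most $K\tau$. Subtracting gives
$$K|\vartheta-\theta|\le2\tau+\|M\|/4.\tag{7}$$

Suppose $\|M\|>12\tau$. By (7), the good block of $M$ has norm at most $3\tau+\|M\|/4\le\|M\|/2$. On the other hand, the singular vector equations give
$$u_G^TMv_G\ge\|M\|\big(1-\|u_B\|^2-\|v_B\|^2-\|u_B\|\|v_B\|\big).$$
So $\|u_B\|^2+\|v_B\|^2\ge1/3$, and at least a sixth of the weight removed in this step is bad.

As long as all steps are of this kind, the total weight removed is at most $6K/256<K/20$. Some admissible iterate therefore has $\|M\|\le12\tau$. By (7), the output is within $5\tau/K$ of $\theta$. $\square$

### D.2 Proof of Theorem 6.2

Write $r=r_{\rm stat}\le c$. Then $k\le c^2\mu^2\le c^2n$, and
$$\sqrt{k/n}\le\lambda r,\qquad\sqrt{k(k+p)}/n\le\lambda^2r.$$
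By (1), Lemma 6.1 holds for all pairs of grid points with probability at least $1-\delta$.

Let $w^\circ$ be the point of $\gamma\mathbb Z^d$ nearest to $w^*$. It lies in $\mathcal G$, since it is at least as close to $w^*$ as the origin is. Also $\|w^\circ-w^*\|\le\lambda r/32$.

Take $w\in\mathcal G$ with $\rho=\|w-w^\circ\|\ge C_5r$, and put $H=\|h(w)\|$. Lemma 3.2 gives $H\ge\lambda\rho/4$ and $\|h(w^\circ)\|\le H/2$. Thus
$$\|h(w)\|^2-\|h(w^\circ)\|^2\ge3H^2/4.$$
For this pair, Lemma 6.1 applies with $s_1=\rho$, $s_2=3+\rho$ and $\|\nu_1\|,\|\nu_2\|\le3H/2$. The estimation error is at most
$$C(1+\rho)\,r\,(\lambda H+\lambda^2\rho)\le C(r/\rho+r)H^2\le H^2/2,$$
for $C_5$ large and $c$ small. So $w^\circ$ beats every grid point at distance at least $C_5r$ from it.

By the choice of $\hat w$, every point that beats $\hat w$ is within $C_5r$ of it. If $\|\hat w-w^\circ\|>C_5r$, then $w^\circ$ would beat $\hat w$, a contradiction. Hence $\|\hat w-w^*\|\le(C_5+1)r$. $\square$

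## E Proof of Theorem 7.1

**A judge design.** First let $d=1$ and $q=p$. Fix signs $\pi_1,\dots,\pi_q$ and $t$. Put $\alpha=16\lambda^2$, and let $\beta\in(0,1]$ be chosen below.

To draw a sample, choose a uniform judge $j\in[q]$ and independent bits $B\sim\mathrm{Ber}(\alpha)$ and $B'\sim\mathrm{Ber}(\beta)$. Draw signs $(x,y)$ with probability $\frac14(1+\pi_j(x+ty)/2)$. Set
$$Z=\sqrt q\,e_j,\qquad X=\frac{Bx}{2\sqrt\alpha},\qquad Y=\frac{BB'y}{2\sqrt{\alpha\beta}}.$$
Then $\mathbb EZZ^T=I$, $\mathbb E[X\mid Z]=\lambda\pi_j$ and $\mathbb E[Y\mid Z]=t\sqrt\beta\lambda\pi_j$. Both $\mathbb E[X^2\mid Z]$ and $\mathbb E[Y^2\mid Z]$ equal $1/4$. So Assumption 3.1 holds with $w^*=t\sqrt\beta$.

For general $d$, take $q=p-d+1\ge p/2$ and an independent uniform $Z'\in\{\pm1\}^{d-1}$. Use instruments $(Z,Z')$, covariates $(X,\lambda Z')$ and $w^*=(t\sqrt\beta,0)$. All singular values of the expected Jacobian equal $\lambda$, and the noise bound is unchanged. Since $\mathbb E\langle v,Z'\rangle^4\le3\|v\|^4$, the $L^2$ norm of $u^T\nabla g\,v$ is at most $1/2+2\lambda\le1$ for unit $u,v$.

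Now draw the $\pi_j$ independently and uniformly, and call a sample *active* if $B=1$. Consider the map that flips $Y$ in every active sample that shares its judge with another active sample. We claim that it sends the law of the data under $t=1$ to the law under $t=-1$.

To see this, condition on all judges and bits. Different judges then contribute independently. For a judge with one active sample, averaging over $\pi_j$ makes $(x,y)$ uniform under either value of $t$. For a judge with several, flipping every $y$ replaces $t$ by $-t$. This proves the claim.

The map changes only samples with $B=B'=1$. So the expected number of changes is at most
$$\beta\alpha n\min\{1,\alpha n/q\}\le C\beta\mu^4/(\mu^2+p).$$
For $\beta=c\min\{1,r_{\rm stat}^2\}$, this is at most $k/10$. Let the adversary apply the map when $t=1$ and the budget permits, and do nothing otherwise. The two observed laws are then within total variation distance $0.1$, while the parameters are $2\sqrt\beta$ apart. No estimator can have error below $\sqrt\beta$ with probability $2/3$ under both.

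**Dependence on $d$.** We may assume $d\ge C$, since otherwise $k+d\le(C+1)k$. No corruption is needed.

Let $\bar\lambda=8\lambda$, and let $J$ be a $p\times d$ matrix with i.i.d. $N(0,\bar\lambda^2/p)$ entries. Take $g(w)=(Aw-b)/4$, where $A-J$ and $b-Jw^*$ have independent standard Gaussian entries and $\|w^*\|=\rho\le1$. By Fact 2.3, Assumption 3.1 holds with probability at least $0.99$ over $J$.

The sample means $\bar A,\bar b$ are sufficient, and the law of $\bar A$ does not depend on $w^*$. After averaging over $J$,
$$\bar b\mid\bar A\sim N\Big(\frac{n\bar\lambda^2}{n\bar\lambda^2+p}\,\bar Aw^*,\ vI\Big),$$
where $v\ge1/n$ depends on $w^*$ only through $\rho$. Also $\mathbb E\|\bar A\Delta\|^2=(\bar\lambda^2+p/n)\|\Delta\|^2$. So the Kullback–Leibler divergence between any two such parameters is at most $C\rho^2\mu^4/(\mu^2+p)$.

The sphere of radius $\rho$ contains $e^{cd}$ points at mutual distance at least $\rho/2$. Take $\rho^2=c\min\{1,d(\mu^2+p)/\mu^4\}$. By Fano's inequality, every estimator has error at least $\rho/4$ with average probability at least $1/2$. Since $0.99\cdot2/3>1/2$, the theorem follows. $\square$

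## F Proof of Theorem 7.3

We may assume $a<1/2$. The hypotheses imply $n,p\le d^{3/2-a}$. Put
$$\kappa=\lfloor d^{1/2-a/4}\rfloor,\qquad\bar\lambda=8\lambda,\qquad\rho^2=\frac{\bar\lambda^2}{p}+\frac1{2n},\qquad m=\big\lfloor c_1\mu^2\min\{1,r_{\rm comp}^2\}\big\rfloor,$$
where $c_1$ is a small constant. For large $d$, we have $d\le c_1k/2\le m\le n/2$.

Take a hypergraph on $2d$ vertices, with a possible clique of size $2\kappa$. Split the vertices into two parts, each identified with $[d]$. In the planted case, let $S_1,S_2$ be the two parts of the clique, with indicator vectors $s_1,s_2$ and sizes $\kappa_1,\kappa_2$. With probability $1-o(1)$, both sizes lie in $[\kappa/2,2\kappa]$. The test tries every such pair of sizes, and we analyze the correct pair. Define
$$\theta=\frac{s_2}{\sqrt{\kappa_2}},\qquad P=\frac{s_2s_2^T-\mathrm{diag}(s_2)}{\kappa_2-1}.$$
Then $P\theta=\theta$, and the other eigenvalues of $P$ are $0$ and $-1/(\kappa_2-1)$.

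### F.1 The target model

Let
$$\Gamma=\rho^2\big((I-P)^2+P^2\big)-\frac1{2n}I.$$
Then $\Gamma\theta=(\bar\lambda^2/p)\theta$ and
$$\bar\lambda^2I\preceq p\Gamma\preceq(\bar\lambda^2+Cp\rho^2/\kappa)I\preceq(1+o(1))I.$$
The last step uses $p/n\le d^{1/2-a}$.

Draw $J\in\mathbb R^{p\times d}$ with independent $N(0,\Gamma)$ rows, and set $\nu=J\theta/\bar\lambda$. Given $J$, a clean sample is $g(w)=(Aw-b)/4$, where
$$A=J+W,\qquad b=\sqrt{n/m}\;B\,(\nu+W').$$
Here $W$ and $W'$ are standard Gaussian, $B\sim\mathrm{Ber}(m/n)$, and the three are independent. The moment condition holds at
$$w^*=\frac{\sqrt{m/n}}{\bar\lambda}\,\theta=\frac{\sqrt m}{8\mu}\,\theta.\tag{8}$$

By Fact 2.3, with probability $1-o(1)$ we have $\sigma_{\min}(J)\ge\bar\lambda/2=4\lambda$, $\|J\|\le2$ and $\|\nu\|\le2$. On this event, for unit $u,v$,
$$\mathbb E(u^TAv)^2\le5,\qquad\mathbb E(u^T(Aw^*-b))^2\le\|w^*\|^2+1+\|\nu\|^2\le6.$$
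So Assumption 3.1 holds. We now generate a corrupted sample from this model without knowing the clique.

### F.2 The reduction

**Step 1: a Gaussian tensor.** Use only triples with a vertex $e$ in the first part and two vertices $j,j'$ in the second. Let $\zeta=1/\log d$, and let $\varphi$ be the standard normal density.

If the triple is present, draw $X\sim N(\zeta,1)$. Otherwise, draw $X$ by rejection sampling from the density proportional to $(2\varphi(x)-\varphi(x-\zeta))_+$. The expression in parentheses is negative only when $x>(\log2)/\zeta$, so its negative part has mass $e^{-\Omega(\log^2d)}$. A triple outside the clique therefore yields $N(0,1)$, up to total variation error of that order.

With a fresh $X'\sim N(0,1)$, set $(T_e)_{jj'}=(X+X')/\sqrt2$ and $(T_e)_{j'j}=(X-X')/\sqrt2$. Fill the diagonals with fresh standard Gaussians. In the planted case, up to total variation error $o(1)$,
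$$T_e=\frac{\zeta(\kappa_2-1)}{\sqrt2}\,(s_1)_e\,P+W_e\qquad(e\in[d]),\tag{9}$$
where the $W_e$ are independent standard Gaussian $d\times d$ matrices.

**Step 2: design matrices.** Draw independent matrices $Q\in\mathbb R^{n\times d}$ and $Q'\in\mathbb R^{2m\times d}$. In the matrix with $N$ rows, the entries are independent copies of $1-\mathrm{Ber}(\pi)/\pi$, where $\pi=k/(8N\kappa)$.

Call a row of $Q$ *good* if it equals $1$ throughout $S_1$. Call a row of $Q'$ good if it equals $1$ throughout $S_2$. In expectation, each matrix has at most $k/4$ rows that are not good. By a Chernoff bound and Fact 2.2, with probability $1-o(1)$ each has at most $k/2$ such rows, and
$$\|Q\|\le Cn\sqrt{\kappa/k},\qquad\|Q'\|\le Cm\sqrt{\kappa/k}.\tag{10}$$

**Step 3: the intercepts.** Draw $G\in\mathbb R^{p\times2m}$ and $V\in\mathbb R^{p\times d}$ so that the rows of $[G,V]$ are independent centered Gaussians with covariance
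$$\begin{pmatrix}I+\frac1p\mathbf 1\mathbf 1^T&\Xi\\ \Xi^T&\rho^2I\end{pmatrix},\qquad\Xi=\frac{\bar\lambda}{p\sqrt{\kappa_2}}\,Q'.$$
This matrix is positive semidefinite if $\|\Xi\|\le\rho$. Since $k\le p$, we have $m\le c_1\sqrt{2kp(\mu^2+p)}/\mu$. So (10) gives
$$\|\Xi\|\le\frac{C\lambda m}{p\sqrt k}\le Cc_1\sqrt{\frac{\mu^2+p}{np}}\le\rho$$
for small $c_1$. This constraint is what determines the rate $r_{\rm comp}$.

Draw independent $B_1,\dots,B_n\sim\mathrm{Ber}(m/n)$. With probability $1-o(1)$, at most $2m$ of them equal $1$. If $i$ is the $l$-th index with $B_i=1$, set $b_i=\sqrt{n/m}\,G_l$, where $G_l$ is column $l$ of $G$. Set all other $b_i$ to zero.

**Step 4: the Jacobians.** Draw an independent $U\in\mathbb R^{p\times d}$ with i.i.d. $N(0,\rho^2)$ entries. Define a linear map from tensors to $n$-tuples of $p\times d$ matrices by
$$\mathcal L(T)_i=\frac{\sqrt2}{\zeta\kappa_1(\kappa_2-1)}\,(V-U)\sum_eQ_{ie}T_e.$$
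By Fact 2.3, $\|V-U\|^2\le Cp\rho^2\le C(\mu^2+p)/n$ with probability $1-o(1)$. The map is a scaled Kronecker product, so its Euclidean operator norm satisfies
$$\|\mathcal L\|^2\le\frac{C\|Q\|^2\|V-U\|^2}{\zeta^2\kappa^4}\le\frac{C(\mu^2+p)\log^2d}{\epsilon\kappa^3}=o(1).$$

Let $\Sigma=(I_n-\frac1{2n}\mathbf 1\mathbf 1^T)\otimes I_{pd}$, which is at least $I/2$. Draw a centered Gaussian tuple $N'$ with covariance $\Sigma-\mathcal L\mathcal L^T$, and set
$$A_i=U+\mathcal L(T)_i+N_i'.$$
Output the functions $g_i'(w)=(A_iw-b_i)/4$. Abandon the run if a required covariance is not positive semidefinite, or if more than $2m$ of the $B_i$ equal $1$. All four steps take polynomial time.

### F.3 The output is a valid corruption

Under (9), the noise $N=\mathcal L((W_e)_e)+N'$ has conditional law $N(0,\Sigma)$ given all the other variables. Up to total variation error $o(1)$, the output therefore has the law in which
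$$A_i=U+\frac{(Qs_1)_i}{\kappa_1}(V-U)P+N_i,$$
with $N\sim N(0,\Sigma)$ independent of everything else and with no restriction on $U,V$. We analyze this law.

Condition on the clique, on $Q,Q'$ and on the $B_i$. If row $i$ of $Q$ is good, then
$$A_i=U(I-P)+VP+N_i.$$
If row $l$ of $Q'$ is good, then that row times $P$ equals $s_2^T$.

The good $A_i$ and good $G_l$ are jointly centered Gaussian, and are i.i.d. across the $p$ moment coordinates. Within one coordinate, their covariances are
$$\mathrm{Cov}(A_i,A_{i'})=\Gamma+\delta_{ii'}I,\qquad\mathrm{Cov}(G_l,G_{l'})=\frac1p+\delta_{ll'},\qquad\mathrm{Cov}(G_l,A_i)=\frac{\bar\lambda}{p}\theta^T.$$
After averaging over $J$, the variables $J+W_i$ and $\nu+W_l'$ of the target model have the same structure. They also have the same covariances, because $\theta^T\Gamma\theta/\bar\lambda^2=1/p$ and $\theta^T\Gamma/\bar\lambda=(\bar\lambda/p)\theta^T$.

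Hence the samples that involve only good rows have exactly the joint law of the corresponding clean samples. At most $k$ samples involve any other row. We can therefore couple the output with $J$ and a full clean sample, so that the two samples differ in at most $k$ positions with probability $1-o(1)$.

Given the clique and $J$, the clean sample is i.i.d. from the target model. Its adversary draws the output from the conditional law in this coupling, and does nothing if that would exceed the budget. So, up to total variation error $o(1)$, the reduction produces a mixture of valid instances.

### F.4 Detecting the clique

Suppose a polynomial-time estimator achieves error $c\min\{1,r_{\rm comp}\}$ with $c=\sqrt{c_1}/200$. By (8), in the planted case its output satisfies $\|\hat w-w^*\|\le\|w^*\|/10$ with probability at least $2/3-o(1)$.

Let $\hat S$ index the $\kappa_2$ largest coordinates of $\hat w$. Pair each element of $\hat S\setminus S_2$ with a distinct element of $S_2\setminus\hat S$. Each pair contributes at least $\|w^*\|^2/(2\kappa_2)$ to the squared error, so $|\hat S\setminus S_2|\le\kappa_2/50$. For large $d$, more than $3/4$ of the triples inside $\hat S$ are then present.

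The test declares a planted clique if this density is exceeded for some pair of sizes. The reduction never reads triples that lie entirely in the second part. Under the null, those triples are therefore independent of every $\hat S$. Hoeffding's inequality and a union bound over the $O(\kappa^2)$ runs show that the false positive probability is $o(1)$.

The two error probabilities sum to at most $1/3+o(1)$ for infinitely many $d$. This contradicts Conjecture 7.2. $\square$
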